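# Near-Optimal Provisioning with Multi-timescale Cloud Resources: A Linear-Time Approximation Scheme for a Fixed Number of Contract Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—A provider of virtual network functions (VNFs) rents virtual machines (VMs) under contracts whose billing cycles range from minutes to years. Even with a correct probabilistic forecaster, deciding what to rent is an exponentially large dynamic program. We give an approximation scheme for it whose work is linear in the horizon $T$.

There are $K$ contract types with time-invariant prices, deployment fees and renewals. Demand is exogenous but arbitrarily correlated, and is accessed through a simulator that can be restarted from any history. The operating cost of a slot may be any bounded nonincreasing function of the numbers of VMs held. This function, or its conditional expectation in proactive provisioning, must be computable before the purchase.

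For every $\varepsilon>0$, our policy has expected cost at most $1+\varepsilon$ times that of the best online policy. Its work is $\Gamma(K,\varepsilon)\,T\Lambda^K$, where $\Lambda$ is logarithmic in the contract lengths and cost ratios. We also treat costs that can only be sampled, and simulators that are learned. The constant $\Gamma$ is enormous, so the result concerns complexity and is not a practical procedure.

## I. INTRODUCTION

An NFV provider must forecast its traffic and then turn the forecast into purchases. Zhang, Wu, Li and Lau [1] joined these tasks for a cloud with reserved instances, renewable short-term instances, deployment fees and backup servers. Their algorithm predicts the demand of the next slot and passes it to a break-even purchase rule. Their bound on its performance ratio tends to 3, against a benchmark that uses one static prediction throughout.

The underlying question is how close a provider can come to the best possible use of its information. Suppose the forecaster can generate realistic futures, including daily cycles, bursts and announced service chains. The natural target is then the *optimal online policy*, which knows the law of demand but not its realization. The offline optimum is out of reach even for ski rental [2].

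There are three obstacles to approaching the optimal online policy.

1. The state is huge. It contains the demand history and the position of every VM in its billing cycle.
2. Planning by simulation generally takes time exponential in the number of decision stages. A one-year contract spans tens of thousands of ten-minute slots.
3. No time scale can be neglected. Many cheap short-term decisions may together cost as much as the long-term ones, and they determine what a long-term contract is worth.

Purchases are also integral, and operating costs need not be convex.

We overcome these obstacles for every fixed number of contract types. Assume time-invariant prices, exogenous demand with a restartable simulator, and bounded operating costs that do not increase with capacity and can be evaluated before each purchase. Our algorithm, SPAR (Simulation-based ProActive Reservation), is then within a factor $1+\varepsilon$ of the optimal online policy (Theorem 2). There is no additive error, and no assumption of independence, stationarity, mixing or convexity. The average work per slot is independent of the horizon, and polylogarithmic in the contract lengths and cost ratios. The provisioning problem of [1] is the case of two contracts per VM type.

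SPAR has two modules that call each other. CASCADE converts additive error into relative error. It solves a sequence of problems in which the provider may give up at a geometrically increasing fictitious price. PLAN solves one such problem with a bounded number of decisions. It buys VMs in batches, reconsiders only after enough cost has accumulated, and delegates shorter time scales to CASCADE. We prove that only boundedly many delegated intervals need to be taken back, in expectation. The depth of the search therefore does not grow with the contract lengths.

Sec. II discusses earlier work and Sec. III gives the model. Secs. IV and V present the two modules and the main theorem. Sec. VI treats sampled costs and learned forecasters, and Sec. VII concludes. The appendices contain the proofs.

## II. RELATED WORK

Purchasing at several time scales has mostly been studied through competitive analysis. For the parking permit problem with $K$ types, the optimal ratios are $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones [3], [4]. Related results cover multiple instances [5], volume discounts [6] and heterogeneous servers [7]. Learning-augmented algorithms improve these ratios when a point prediction is accurate [8], [9]. These guarantees, like those of [1], hold for individual sequences. They do not give a factor close to one against the optimal online policy when demand is inherently random.

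Stochastic reservation has been approached through multi-stage programs [10] and specific demand models [11]. General sampling methods need a fixed number of stages to run in polynomial time [12], [13]. Approximation schemes are known for certain dynamic programs with a one-dimensional state and independent randomness [14]. Constant factors are known for inventory control with correlated demand [15].

The closest results in spirit use a simulator for an arbitrary process. Goldberg and Chen [16] approximate optimal stopping by nested simulation of bounded depth. Cetin, Chen and Goldberg [17] obtain additive error $\varepsilon T$ for online packing through a convex relaxation. Our problem has unboundedly many interacting purchases and nonconvex costs, and we require relative error. We know of no earlier approximation scheme for it, even for the two contracts of [1].

We use several established tools. Random grids come from the shifting technique [18]. Discarding the past at geometrically spaced scales appears in competitive-ratio approximation schemes [19]. Restricting adaptivity to a few decision points is familiar from stochastic knapsack [20]. Our bounded-depth search is the sparse sampling method of Kearns, Mansour and Ng [13]. Our contribution is the recursive reduction to such a search, in Lemmas 2 and 3.

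## III. PROBLEM MODEL

### A. VM Contracts

There are $T$ slots and $K$ contracts. Contract $k$ has a billing cycle of $\tau_k$ slots, a price $\alpha_k>0$ paid at the start of each cycle, and a deployment fee $d_k\ge0$. A VM can be started in any slot and released in any slot, without refund. Holding it for $\ell\ge1$ consecutive slots costs
$$c_k(\ell)=d_k+\alpha_k\lceil \ell/\tau_k\rceil .$$

Define the entry price $\beta_k=d_k+\alpha_k$ and the *time scale* $\theta_k=\tau_k\beta_k/\alpha_k$. Order the contracts so that $\theta_1\le\dots\le\theta_K$, and let $\beta=\min_k\beta_k$. The function $c_k$ is nondecreasing, and
$$\beta_k\max\{1,\ell/\theta_k\}\le c_k(\ell)\le\beta_k(1+\ell/\theta_k),\qquad c_k(\ell)+c_k(\ell')\le c_k(\ell+\ell')+\beta_k. \tag{1}$$

### B. Demand and Operating Cost

Let $\omega_t$ be everything observed up to the purchase decision for slot $t$. It includes the whole past, so $(\omega_t)$ is Markov without loss of generality. We take its state space to be countable. Purchases do not affect this process.

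A *simulator* takes any state $\omega_t$ and returns an independent sample of $\omega_{t+1}$ given $\omega_t$.

The state $\omega_t$ determines an operating cost
$$g_t:\mathbb Z_+^K\to[0,g_{\max}].$$
The provider pays $g_t(a)$ if it holds $a_k$ VMs of each contract $k$ in slot $t$. We assume that $g_t$ is nonincreasing in each coordinate and can be evaluated from $\omega_t$. The bound $g_{\max}>0$ is known.

The contracts may refer to different kinds of VM. Thus $g_t$ can include optimal VNF placement, bottlenecks along service chains, and discontinuous penalties.

### C. Proactive Service Chain Provisioning

In proactive provisioning, the realized cost $\tilde g_t$ is revealed only with $\omega_{t+1}$, after the purchase. We assume that $\tilde g_t$ is also nonincreasing with values in $[0,g_{\max}]$, and set
$$g_t(a)=\mathbb E[\tilde g_t(a)\mid\omega_t].$$
Every policy has the same expected cost under $g$ and $\tilde g$. The model therefore applies directly if the forecaster supplies this expectation. Sec. VI-A removes that requirement.

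The problem of [1] separates over VM types, with two contracts for each type. Short-term instances form a contract with the given cycle, price and deployment fee. Long-term instances are not renewable at a discount, so their deployment fee is included in $\alpha_k$, with $d_k=0$. If the service chains need $v_t$ VMs and backup VMs cost $s_t$, then
$$\tilde g_t(a)=s_t(v_t-a_1-a_2)^+.$$

### D. Online Decisions and Benchmark

In each slot, a policy observes $\omega_t$, starts and releases VMs, and pays the fees and operating cost. Let OPT be the minimum expected total cost of an online policy. Backward induction shows that the minimum is attained. Private randomness does not lower it, nor does side information that is independent of the future given $\omega_t$.

*Work* counts simulator calls, cost evaluations, arithmetic operations and random draws. Storing a simulator state takes one unit.

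Some restriction on $K$ is needed. With $T=1$ and one contract per set, a penalty for failing to cover all elements encodes set cover. If $K$ is part of the input, every constant-factor approximation is therefore NP-hard [21].

## IV. FROM ADDITIVE TO RELATIVE ERROR

### A. Preliminaries

We first limit how long a VM must be remembered.

**Lemma 1.** *For each contract $k$ in some set, partition time into blocks of a common integer length at least $\theta_k/\eta$, with a uniformly random offset. Any policy can be changed so that each VM of these contracts is held within a single block of its contract. The numbers of VMs held do not change, and expected fees grow by a factor of at most $1+\eta$.*

The proof is in Appendix A.

A *subproblem of order $k$* consists of an interval $I$, the state in its first slot, and constant holdings of contracts $k+1,\dots,K$, supplied free of charge. The policy controls contracts $1,\dots,k$ and starts with no VMs of these contracts.

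We also allow the policy to *exit*. After observing the state of any slot, and before paying for that slot, it may pay a price $z$ and incur no further cost. Let $V_z\le z$ be the optimal expected cost with this option. Exit payments are an accounting device and are never actually made.

Write $\Lambda(z)=\log_2(2+z/\beta)$. The symbol $\Gamma$ denotes constants that depend only on $K$ and on the parameters $H,\gamma,\eta,\varepsilon$ in use.

**Definition 1.** A *$(k,H,\gamma)$-planner* is a policy for all subproblems of order $k$ with $|I|\le H\theta_k$ and all $z>0$, with the following properties.

- Its expected cost, including the exit payment, is at most $V_z+\gamma z$.
- On every run it pays at most $\Gamma z$ and does at most $\Gamma|I|\Lambda(z)^{k-1}$ work.

### B. The Cascade of Exit Prices

A planner alone is not enough, because the cost of a subproblem may be far below or far above $z$. Alg. 1 finds the right scale online. Here and below, $1/\eta$ is an integer of size at least 8, and
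$$\kappa=\eta^{3/\eta}.$$

---

**Algorithm 1: CASCADE$(k,H,\eta,\delta)$**, on a subproblem of order $k$ with $|I|\le H\theta_k$

1. Let $M\ge0$ be the least integer with $\delta\kappa^M<\beta$. Draw $\xi$ uniformly from $\{1,\dots,1/\eta\}$. Set $z_m=\delta\eta^{3\xi}\kappa^{M-m}$ for $m=0,\dots,M$.
2. *Phase 0.* Buy nothing. Exit in the first slot whose operating cost would bring the total above $z_0/\eta$.
3. *Phase $m=1,\dots,M$.* If phase $m-1$ exits, release its VMs. Starting in the same slot, run a $(k,H,\eta\kappa)$-planner with exit price $z_m$ on the rest of $I$.
4. If phase $M$ exits, the cascade exits.

---

There are at most $\Lambda(\delta)+2$ phases. Hence the cascade pays at most $\Gamma\delta$ and does at most $\Gamma|I|\Lambda(\delta)^k$ work on every run.

### C. Cost Analysis of the Cascade

Let $C$ be the cost of the cascade, excluding exit payments. Let $\sigma$ be the slot in which it exits, with $\sigma=\infty$ if it never does.

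**Lemma 2.** *Let $\pi$ be any policy for the same subproblem that does not depend on the cascade's random choices. Suppose $\pi$ exits for free at a stopping time $\iota\le\infty$, and let $X$ be its cost before that time. Then*
$$\mathbb E\big[C+X\,\mathbf 1\{\sigma<\infty\text{ or }\iota<\infty\}\big]+\frac{\kappa\delta}{2}\Pr[\sigma<\infty]\le(1+5\eta)\,\mathbb E[X]+\delta\Pr[\iota<\infty]. \tag{2}$$

The second term inside the expectation makes recursion possible. If the cascade exits or is interrupted, we can afford to pay the *entire* cost of $\pi$ on top of what the cascade has spent. The last term on the left bounds how often the cascade exits. Appendix B gives the proof.

## V. ONLINE ALGORITHM FOR VM PURCHASE

We now construct a planner of order $k$ from cascades of lower order. In Secs. V-A to V-C, all costs and prices are measured in units of the exit price, so $z=1$.

### A. Blocks and Batches

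Given $H$ and $\gamma\in(0,1]$, let
$$\eta=1/\lceil13k/\gamma\rceil,\qquad H'=\max\{H,2/\eta\}.$$

For $1\le j<k$, let $L_j$ be the power of two in $[\theta_j/\eta,\,2\theta_j/\eta)$. Partition time into *level-$j$ blocks* of length $L_j$, using one uniformly random offset for all levels, and intersect the blocks with $I$. Single slots form level 0, and $I$ is the only block of level $k$. The partitions are nested. For $1\le j\le k$, a level-$j$ block has at most $H'\theta_j$ slots.

Set $n_k=1$. For $i=k,k-1,\dots,1$, define
$$p_i=\Big\lceil\frac{(1+H')n_i}{\eta^2}\Big\rceil,\quad \rho_{i-1}=1+4\sum_{l=i}^kp_l^3,\quad \delta_{i-1}=\frac{\eta}{\rho_{i-1}},\quad n_{i-1}=n_i+\rho_{i-1}+\frac6{\kappa\delta_{i-1}}. \tag{3}$$
Finally, let
$$D=1+\Big\lceil\frac1\eta\Big(n_0+\sum_{i=1}^k(2p_i^3+p_i^2n_i)\Big)\Big\rceil. \tag{4}$$
All these numbers depend only on $k$, $H$ and $\gamma$.

Put $N_i=1/(\eta\beta_i)$. A *batch* of contract $i$ consists of
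$$q_i=\max\{1,\lfloor N_i/p_i^3\rfloor\}$$
VMs that are started and released together.

### B. Planning with a Bounded Number of Decisions

A *manager* makes decisions in selected slots, called *ticks*. Each block of level $i\ge1$ is initially unmanaged and may be declared *managed*. In a managed level-$i$ block, the manager controls contract $i$ through batches. The highest-level unmanaged block that contains the current slot is *delegated* to a cascade, provided its level is at least 1.

---

**Algorithm 2: PLAN$(k,H,\gamma)$**

For each slot $t\in I$:

1. If $t$ is not the first slot, let $j<k$ be the highest level at which a block begins at $t$. Release all batches of contracts $1,\dots,j$, and the VMs of any cascade whose block has ended. If $j\ge1$ and the enclosing level-$(j+1)$ block is managed, start CASCADE$(j,H',\eta,\delta_j)$ on the new block. The remaining batches are among its fixed holdings.
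2. If a cascade is running, obtain its move for $t$ without yet executing it. The *default move* keeps all batches and executes the cascade's move, if any.
3. Slot $t$ is a tick if any of the following holds:
   - it is the first slot;
   - the cascade's move is to exit;
   - the cost of the default move, plus the cost of the slots strictly between the last tick and $t$, is at least $\delta_0$.
4. If $t$ is not a tick, execute the default move. Otherwise the manager chooses one action:
   - *Exit.*
   - *Pass:* execute the default move. This is unavailable in the first slot and when the cascade exits.
   - *Intervene:* stop any running cascade and release its VMs, declare all current blocks of levels $1,\dots,k$ managed, and start or release any batches.

---

We impose three limits. The manager must exit at the $D$-th tick. It may start at most $D$ batches in total. It may not choose an action under which the current slot costs more than 1.

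The manager thus faces a Markov decision process with at most $D$ stages, at most $A=2+2^D(D+1)^k$ actions per stage, and stage costs in $[0,2]$. Its state includes $\omega_t$, the batches and the internal state of the running cascade. A transition is sampled by running Alg. 2 on simulated demand until the next tick. PLAN selects the manager's actions by sparse sampling [13] in this process.

### C. Cost Analysis of the Planner

**Lemma 3.** *Suppose that planners of all orders below $k$ exist for all parameters. Then some strategy for the manager obeys the three limits and has expected cost at most $V_1+(13k-6)\eta$, averaged over the grid offset.*

The strategy imitates an optimal policy. It marks each VM of contract $i$ with probability $1/q_i$, represents each marked VM by a batch, and adds a few spare batches. It can react only at ticks, but each resulting delay costs less than $\delta_0$. Lemma 2 pays for the delegated blocks and bounds the expected number that become managed. Appendix C gives the details.

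**Theorem 1.** *For every $k\le K$, $H>0$ and $\gamma\in(0,1]$, PLAN is a $(k,H,\gamma)$-planner.*

The proof, by induction on $k$, is in Appendix D.

### D. Performance Analysis of the Complete SPAR Algorithm

---

**Algorithm 3: SPAR$(\varepsilon)$**

1. Set $\eta=1/\lceil16/\varepsilon\rceil$, $L=\lceil\theta_K/\eta\rceil$ and $\delta=2Lg_{\max}/\kappa$.
2. Partition the horizon into blocks of length $L$, with a uniformly random offset.
3. In each block, run CASCADE$(K,2/\eta,\eta,\delta)$, starting with no VMs. If it exits, hold no VMs for the rest of the block.

---

**Theorem 2.** *In the model of Sec. III, for every $\varepsilon\in(0,1]$, SPAR is an online policy with integral purchases and*
$$\mathbb E[\mathrm{Cost}(\mathrm{SPAR})]\le(1+\varepsilon)\,\mathrm{OPT}.$$
*On every run, its total work is at most*
$$\Gamma(K,\varepsilon)\cdot T\cdot\Big[\log_2\Big(2+\frac{\theta_Kg_{\max}}{\beta}\Big)\Big]^K .$$

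The proof is in Appendix E. The exponents in the work bound do not depend on $\varepsilon$. The bound is amortized: a single tick may require work proportional to the length of its block. Since $1/\kappa$ is exponential in $1/\eta$, our bound on $\Gamma$ gains an exponential with each order of the recursion.

## VI. IMPERFECT FORECASTS

### A. Sampled Operating Costs

**Corollary 1.** *In the proactive model, suppose that $\tilde g_t$ can be evaluated from $\omega_{t+1}$, but its conditional expectation is unavailable. The cost guarantee of Theorem 2 can still be attained. The work grows by a factor*
$$O\big(K\varepsilon^{-2}(1+U)^2\log(2+L+LU)\big),\qquad U=Lg_{\max}/\beta,$$
*where $L=O(\theta_K/\varepsilon)$. In particular, it remains linear in $T$.*

The policy replaces $g_t$ by an empirical mean; see Appendix F. With $K=2$ for each VM type, this gives an approximation scheme for the proactive problem of [1] under bounded stochastic demand and backup prices, using only a simulator.

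### B. Learned Forecasters

Suppose the states follow a law $P$, while the simulator follows a law $Q$, possibly produced by an online learner. Let $R=\mathrm{KL}(P\|Q)$ over the whole horizon. This is the learner's expected excess logarithmic loss.

**Corollary 2.** *Run SPAR with the simulator for $Q$. In the proactive model, also compute $g_t$ under $Q$. Then*
$$\mathbb E_P[\mathrm{Cost}(\mathrm{SPAR})]\le(1+\varepsilon)\,\mathrm{OPT}_P+\Gamma(K,\varepsilon)\,g_{\max}\sqrt{\theta_K(T+\theta_K)R}.$$

The proof is in Appendix G. For fixed contracts, $g_{\max}$ and $\varepsilon$, any learner with $R=o(T)$ makes the extra cost per slot vanish. For example, the uniform Bayesian mixture of $N$ models that include $P$ has $R\le\ln N$. The benchmark remains the best online policy for the true law.

## VII. CONCLUSION

For a fixed number of contract types, a demand simulator suffices to provision within $1+\varepsilon$ of the best online policy, with work linear in the horizon. The result allows arbitrary correlations, renewals, deployment fees and nonconvex monotone costs. It relies on exogenous demand and time-invariant contract prices, and it does not cover lead times that differ between contracts. Removing the last two restrictions, and reducing $\Gamma(K,\varepsilon)$ to a usable size, remain open.

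## REFERENCES

[1] X. Zhang, C. Wu, Z. Li, and F. C. M. Lau, "Proactive VNF provisioning with multi-timescale cloud resources: Fusing online learning and online optimization," *IEEE INFOCOM*, 2017.

[2] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[3] A. Meyerson, "The parking permit problem," *IEEE FOCS*, 2005.

[4] C. Coester and A. Turoczy, "Primal-dual online algorithms for the parking permit problem," arXiv:2607.08262, 2026.

[5] W. Wang, B. Li, and B. Liang, "To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds," *ICAC*, 2013.

[6] X. Hu, A. Ludwig, A. Richa, and S. Schmid, "Competitive strategies for online cloud resource allocation with discounts: The 2-dimensional parking permit problem," *IEEE ICDCS*, 2015.

[7] S. Albers and J. Quedenfeld, "Algorithms for right-sizing heterogeneous data centers," *ACM SPAA*, 2021.

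[8] A. Jabal Ameli, L. Sanità, and M. Venzin, "Learning-augmented online covering problems," arXiv:2507.06032, 2025.

[9] C. Coester, A. Tudose, and A. Turoczy, "Learning-augmented online minimization with dual predictions," arXiv:2606.05380, 2026.

[10] K. Bülbül, N. Noyan, and H. Erol, "Multi-stage stochastic programming models for provisioning cloud computing resources," *European Journal of Operational Research*, 2021.

[11] S. Chen, J. Lei, and K. Moinzadeh, "Cost optimization in cloud computing: Capacity reservation for intermittent random demand surges," *Production and Operations Management*, 2024.

[12] C. Swamy and D. B. Shmoys, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM Journal on Computing*, 2012.

[13] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

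[14] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM Journal on Discrete Mathematics*, 2014.

[15] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys, "Approximation algorithms for stochastic inventory control models," *Mathematics of Operations Research*, 2007.

[16] D. A. Goldberg and Y. Chen, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227, 2018.

[17] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing with general correlations," preprint, 2025.

[18] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, 1985.

[19] E. Günther, O. Maurer, N. Megow, and A. Wiese, "A new approach to online scheduling: Approximating the optimal competitive ratio," *ACM-SIAM SODA*, 2013.

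[20] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," *ACM-SIAM SODA*, 2011.

[21] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *ACM STOC*, 2014.

[22] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," *American Mathematical Monthly*, 2010.

## APPENDIX A: PROOF OF LEMMA 1

Run the given policy independently of the offsets. Whenever one of its VMs crosses a boundary of its contract's grid, release it and start a replacement.

Consider a contract-$k$ VM held for $\ell$ slots. It crosses at most $\eta\ell/\theta_k$ boundaries in expectation. By (1), each crossing adds at most $\beta_k$. The expected increase is therefore at most $\eta\beta_k\ell/\theta_k\le\eta c_k(\ell)$. Summing over VMs proves the lemma. ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $C_m$ be the cost of phase $m$, excluding its exit payment. Let $e_m$ indicate that phase $m$ is reached and exits. Put $e_{-1}=1$ and $z_{-1}=0$. Define
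$$f_m=\mathbf 1\{\iota<\infty\text{ or }X>z_m/\eta\},\qquad Y_m=\begin{cases}z_m/\eta,&f_m=1,\\ X,&f_m=0.\end{cases}$$

**One phase.** We claim that
$$\mathbb E[C_m+z_me_m]\le\mathbb E[e_{m-1}Y_m+z_mf_m+\eta z_{m-1}e_{m-1}]. \tag{5}$$

For $m=0$ the inequality holds on every run. If $f_0=1$, it follows from $C_0\le z_0/\eta$. If $f_0=0$, then $\pi$ never exits and $X\le z_0/\eta<\beta$, so $\pi$ buys nothing. Phase 0 then pays exactly $X$ and does not exit.

For $m\ge1$, condition on $\xi$ and on everything known when phase $m$ begins. Consider the policy that, from then on, holds a copy of each VM held by $\pi$. It exits as soon as $\pi$ has exited, or the cost of $\pi$ up to and including the current slot exceeds $z_m/\eta$.

A copy is never held longer than its original. So this policy pays at most $\min\{X,z_m/\eta\}\le Y_m$ apart from its exit payment, and it exits only if $f_m=1$. The planner is within $\eta\kappa z_m=\eta z_{m-1}$ of every policy. This proves (5).

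**Summing the phases.** Let
$$S=\sum_{m=0}^M(e_{m-1}Y_m+z_mf_m)+X\,\mathbf 1\{e_M=1\text{ or }\iota<\infty\}.$$
If $\iota<\infty$, then $S\le X+(1+1/\eta)\sum_mz_m\le X+\delta$, because $\sum_mz_m\le2\eta^3\delta$.

Now suppose $\iota=\infty$. Call $\xi$ *bad* if $X\in(\eta z_m,\,z_m/\eta^2)$ for some $m$. These intervals are disjoint over all pairs $(\xi,m)$. Since the run of $\pi$ is independent of $\xi$, the conditional probability of a bad $\xi$ given that run is at most $\eta$.

Let $m^*$ be the least $m$ with $X\le z_m/\eta$, or $M+1$ if there is none. We split $S$ into three parts.

- The terms with $m<m^*$ total at most $2z_{m^*-1}/\eta$. This is at most $2X$, and at most $2\eta X$ if $\xi$ is not bad.
- The next term is $e_{m^*-1}X\le X$.
- The remaining terms are $e_mX$ for $m=m^*,\dots,M$. For $m>m^*$ we have $X\le\kappa z_m/\eta\le\eta z_m$. For $m=m^*$ we also have $X\le\eta z_m$, unless $\xi$ is bad.

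In all cases, therefore,
$$S\le(1+2\eta)X+3X\,\mathbf 1\{\xi\text{ bad}\}+\eta\sum_mz_me_m+\delta\,\mathbf 1\{\iota<\infty\}.$$
Summing (5) over $m$ and applying this bound gives
$$\mathbb E\big[C+X\mathbf 1\{e_M=1\text{ or }\iota<\infty\}\big]+(1-2\eta)\,\mathbb E\sum_mz_me_m\le(1+5\eta)\mathbb E[X]+\delta\Pr[\iota<\infty].$$
Finally, $z_M\ge\kappa\delta$, $1-2\eta\ge1/2$ and $e_M=\mathbf 1\{\sigma<\infty\}$. This yields (2). ∎

## APPENDIX C: PROOF OF LEMMA 3

We construct a strategy without the three limits, and impose them in the last step. The strategy is used only in the analysis and need not be efficiently computable.

**Step 1: a reference policy.** Take an optimal policy for exit price 1. Apply Lemma 1 so that every contract-$j$ VM, for $j<k$, lies in one level-$j$ block. The expected cost is now at most $(1+\eta)V_1\le V_1+\eta$.

Next, make the policy exit just before its cost would exceed $1/\eta$. By Markov's inequality, this adds at most $2\eta$. Call the result $\pi^*$, and let $X^*$ be its cost without the exit payment. Then
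$$X^*\le1/\eta,\qquad\mathbb E[X^*]\le2,\qquad\mathbb E[X^*]+\Pr[\pi^*\text{ exits}]\le V_1+3\eta. \tag{6}$$
In particular, $\pi^*$ starts at most $N_i$ VMs of contract $i$.

For a level-$j$ block $b$, let $X_b$ be the operating cost of $\pi^*$ in $b$ plus its fees in $b$ for contracts $1,\dots,j$.

**Step 2: marks.** Mark each contract-$i$ VM of $\pi^*$ independently with probability $1/q_i$. The expected number of marked VMs is at most $N_i/q_i\le2p_i^3$.

The *target* for contract $i$ consists of one batch for each marked VM currently held by $\pi^*$, together with $p_i^2$ spare batches. If $N_i<p_i^3$, every VM is marked and we omit the spares. Contract $i$ *fails* in a slot if $\pi^*$ holds more of its VMs than the target contains.

Failure is impossible when $N_i<p_i^3$. Otherwise, condition on the run of $\pi^*$, and let $\chi_v$ indicate that VM $v$ is marked. The number of VMs held, minus $q_i$ times the number of marked VMs held, equals
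$$\sum_{v\text{ started}}(1-q_i\chi_v)-\sum_{v\text{ released}}(1-q_i\chi_v).$$
Each sum is a partial sum, in a fixed order, of at most $N_i$ independent centered variables of variance at most $q_i$. A failure requires one of them to reach $p_i^2q_i/2$ in absolute value. Kolmogorov's maximal inequality gives
$$\Pr[\text{contract }i\text{ ever fails}]\le\frac{8N_i}{p_i^4q_i}\le\frac{16}{p_i}\le\eta. \tag{7}$$

**Step 3: the strategy.** In each slot, the manager first computes the move of $\pi^*$. We distinguish two kinds of event.

- A *change of contract $i$* occurs when $\pi^*$ starts or releases a marked contract-$i$ VM while the current level-$i$ block is managed. It is *pending* until the next tick or the end of that block, whichever comes first.
- The *stop* occurs the first time that $\pi^*$ exits, or that a contract whose current block is managed fails. It is pending until the next tick.

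The next tick may be in the same slot as the event. The expected number of starts and releases of marked VMs of contracts above $j$, plus one for the stop, is at most $\rho_j$.

At a tick, the manager exits if the stop is pending. It passes if nothing is pending and passing is available. Otherwise it intervenes: it declares all current blocks managed, inspects their marks, and brings all batches to their targets. If this inspection reveals a failure, it exits instead; for accounting, those blocks still count as managed.

The marks of the contract-$i$ VMs in a level-$i$ block are never inspected before that block is declared managed.

**Step 4: delegated blocks.** Fix $1\le j<k$. Call a delegated level-$j$ block *clean* if no event from an earlier slot is pending when it begins. In an unclean block, the stop or a change of a contract above $j$ is pending. It stays pending until the next tick, at which the cascade is stopped. Hence every slot served by an unclean cascade is paid for while an event is pending.

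Let $b$ be clean. Let $\iota_b$ be the first slot of $b$ in which one of the following happens: $\pi^*$ exits, a contract above $j$ fails, or a marked VM of a contract above $j$ is started or released. Put $\iota_b=\infty$ if there is no such slot.

Before $\iota_b$, the fixed holdings of the cascade are at least those of $\pi^*$. So the decisions of $\pi^*$ for contracts $1,\dots,j$, stopped at $\iota_b$, form a policy for the cascade's subproblem with cost $X\le X_b$. This policy starts with no VMs by Step 1, and it does not depend on the cascade's random choices.

Let $C_b$ and $\sigma_b$ be the cost and exit slot that the cascade would have if it were never interrupted. Its actual cost is at most $C_b$. The block can become managed only if $\sigma_b<\infty$ or $\iota_b<\infty$.

Apply Lemma 2 conditionally on the past at the start of $b$. Inequality (2) remains true when $X$ is replaced by the larger quantity $X_b$, since the right side increases at least as much as the left.

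The expected number of clean level-$j$ blocks with $\iota_b<\infty$ is at most $\rho_j$. Indeed, each start or release of a marked VM lies in one block, and no block beginning after the stop is clean. Also $\sum_bX_b\le X^*$ and $\delta_j\rho_j=\eta$. Summing over clean level-$j$ blocks and using (6), we obtain
$$\mathbb E\sum_{b\text{ clean}}\Big(C_b+X_b\mathbf 1\{b\text{ managed}\}+\frac{\kappa\delta_j}{2}\mathbf 1\{\sigma_b<\infty\}\Big)\le\mathbb E\sum_{b\text{ clean}}X_b+11\eta. \tag{8}$$
The right side is at most 3. Thus at most $6/(\kappa\delta_j)$ clean level-$j$ cascades exit, in expectation.

**Step 5: the number of managed blocks.** A level-$j$ block with $1\le j<k$ becomes managed in one of three ways:

- together with its parent, which happens at most once per managed parent;
- through the exit of its own clean cascade;
- at a tick that clears a change of a contract above $j$.

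By downward induction and (3), the expected number of managed level-$j$ blocks is at most $n_j$.

**Step 6: total cost.** We bound four kinds of cost.

*Slots with a pending event.* Between an event and the next tick, the total paid is less than $\delta_0$. These slots cost at most $\delta_0\rho_0=\eta$ in expectation.

*Spares.* A managed level-$i$ block has at most $N_i/p_i$ spare VMs. By (1), each costs at most $\beta_i(1+H')$. By Step 5, the spares of contract $i$ cost at most $n_i(1+H')/(\eta p_i)\le\eta$ in expectation. The total is at most $k\eta$.

*Exit.* By (7), the manager exits with probability at most $\Pr[\pi^*\text{ exits}]+k\eta$.

*All other costs.* These arise in slots with no pending event. They consist of the costs of clean cascades, the fees of non-spare batches, and operating costs in slots with no cascade. Define the following expectations:

- $B_j$, the total of $C_b$ over clean level-$j$ blocks;
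- $F_i$, the fees of $\pi^*$ for contract $i$ in managed level-$i$ blocks;
- $W_j$, the total of $X_b$ over managed level-$j$ blocks;
- $O$, our operating cost in slots with no cascade and no pending event.

In a slot with no pending event, a non-spare batch is held only if $\pi^*$ holds its marked VM. Its fees in such slots are therefore at most $q_i$ times the fees of that VM. Given the run of $\pi^*$, whether a block becomes managed is independent of its own marks, by Step 3. Hence these fees have expectation at most $F_i$ for contract $i$.

In a slot counted in $O$, all current blocks are managed and our holdings are at least those of $\pi^*$. Therefore
$$O+F_1\le W_1.$$

For $1\le j<k$, every clean or managed level-$j$ block has a managed parent. The expected total of $X_b$ over all children of managed level-$(j+1)$ blocks is $W_{j+1}-F_{j+1}$. Apply (8) to the clean children, and $X_b\mathbf 1\{b\text{ managed}\}\le X_b$ to the others. This gives
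$$B_j+W_j\le W_{j+1}-F_{j+1}+11\eta.$$
These inequalities telescope. Since $W_k=\mathbb E[X^*]$,
$$O+\sum_{i=1}^kF_i+\sum_{j=1}^{k-1}B_j\le\mathbb E[X^*]+11(k-1)\eta.$$

Adding the four bounds and using (6), the strategy costs at most
$$V_1+(13k-7)\eta\le2 \tag{9}$$
in expectation.

**Step 7: the limits.** Each pass accounts for a separate cost of at least $\delta_0$. By (9), there are at most $2/\delta_0$ passes in expectation. Every other tick is the first slot, clears an event, or is the exit of a clean cascade. The expected number of ticks is thus at most
$$\frac2{\delta_0}+1+\rho_0+\sum_{j=1}^{k-1}\frac6{\kappa\delta_j}\le n_0.$$
The expected number of batches is at most $\sum_i(2p_i^3+p_i^2n_i)$. By (4) and Markov's inequality, the two counts together reach $D$ with probability at most $\eta$.

Replace the first action that violates a limit by an exit. If that action would cost more than 1 in its slot, the replacement saves cost. The other two limits are violated with probability at most $\eta$, and the exit costs 1. Together with (9), this proves the lemma. ∎

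## APPENDIX D: PROOF OF THEOREM 1

We use induction on $k$, simultaneously for all $H$ and $\gamma$. For $k=1$, no cascade is called. For larger $k$, the planners needed by the cascades exist by induction. Lemma 3 thus applies in both cases.

**Cost.** We recall the sparse sampling argument [13]. With $r$ stages left, estimate the value of each action by averaging, over $w$ independent transitions, the stage cost plus the recursively estimated value of the next state. Estimate the value of a state by the minimum over its actions. Terminal states have value zero.

Let $\Delta_r$ be the supremum, over states, of the expected largest error among the action estimates. Exact values lie in $[0,2D]$, so
$$\Delta_r\le A\big(2D/\sqrt w+\Delta_{r-1}\big),\qquad\Delta_0=0.$$
Hence $\Delta_r\le2D^2A^D/\sqrt w$ for $r\le D$.

At each real tick, PLAN computes fresh estimates and takes the action with the lowest one. This loses at most $2\Delta_r$ at that stage, and at most $4D^3A^D/\sqrt w$ overall. Choose $w$ to make this at most $\eta$. By Lemma 3, the expected cost is at most $V_1+13k\eta\le V_1+\gamma$. On every run, the cost is at most $2D$.

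**Work.** The number of sampled transitions depends only on $D$, $A$ and $w$. Each transition, and the real run, covers at most $|I|$ slots and runs cascades on disjoint blocks of $I$.

These cascades have order at most $k-1$ and, in the original units, parameter $\delta_jz\le z$. By induction, a cascade on a block $b$ does at most $\Gamma|b|\Lambda(z)^{k-1}$ work. A state of the decision process consists of a bounded number of integers, reals and simulator states, so it can be copied with bounded work. The total is at most $\Gamma|I|\Lambda(z)^{k-1}$. ∎

## APPENDIX E: PROOF OF THEOREM 2

For a block $b$ of Alg. 3, let $V(b)$ be the optimal expected cost of $b$ given its first state, starting with no VMs and with no exit option. Lemma 1, with the same grid for all contracts, gives
$$\mathbb E\sum_bV(b)\le(1+\eta)\,\mathrm{OPT}. \tag{10}$$

Apply Lemma 2 to a policy attaining $V(b)$, with $\iota=\infty$. If the cascade exits, the rest of the block costs at most $Lg_{\max}=\kappa\delta/2$. So (2) gives
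$$\mathbb E[\text{cost of SPAR in }b\mid\text{first state of }b]\le(1+5\eta)V(b). \tag{11}$$
The cost guarantee follows from $(1+5\eta)(1+\eta)\le1+\varepsilon$.

The work in $b$ is at most $\Gamma|b|\Lambda(\delta)^K$. Since $\delta$ is at most a function of $\varepsilon$ times $\theta_Kg_{\max}$, summing over the blocks gives the work bound. ∎

## APPENDIX F: PROOF OF COROLLARY 1

Fix a block $b$ and its first state. An optimal policy for $b$ starts at most $U$ VMs in any slot, since holding nothing for the rest of the block costs at most $Lg_{\max}$. So it never holds more than $N=L\lceil U\rceil+2$ VMs.

Extend each state by $m$ independent simulated copies of $\tilde g_t$. Let $\hat g_t(a)$ be their mean, evaluated after truncating each coordinate of $a$ at $N$. Run SPAR on this extended process with costs $\hat g_t$. The optimal policy can ignore the samples, so by (11) the expected empirical cost of SPAR in $b$ is at most $(1+5\eta)V(b)$.

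Let $a_t$ be the holdings of SPAR, truncated at $N$. Define
$$\Delta_t(a)=\big(\hat g_t(0)-\hat g_t(a)\big)-\big(g_t(0)-g_t(a)\big).$$
The difference $g_t(0)-\hat g_t(0)$ has mean zero. By monotonicity, the true expected cost therefore exceeds the empirical one by at most $\mathbb E\sum_{t\in b}\Delta_t(a_t)$.

Put $u=\eta\beta/L$. Since $\Delta_t(0)=0$,
$$\Delta_t(a_t)\le u\,\mathbf 1\{a_t\ne0\}+\frac1{4u}\max_{a\in\{0,\dots,N\}^K}\Delta_t(a)^2.$$
Over the block, the first terms total at most $\eta$ times the fees of SPAR.

For the second terms we use Nemirovski's inequality [22]: independent centered vectors $Z_i\in\mathbb R^n$, with $n\ge3$, satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|_\infty^2\le2e\ln n\,\sum_i\mathbb E\|Z_i\|_\infty^2.$$
Because $0\le\tilde g_t(0)-\tilde g_t(a)\le\tilde g_t(0)\le g_{\max}$, it gives
$$\mathbb E\max_a\Delta_t(a)^2\le\frac{4eK\ln(N+1)\,g_{\max}}m\,\mathbb E[g_t(0)].$$

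On each run, a policy either pays at least $\beta$ in fees or pays $\sum_{t\in b}g_t(0)$. Hence $\mathbb E\sum_{t\in b}g_t(0)\le(1+U)V(b)$. With
$$m=\big\lceil eK\ln(N+1)\,U(1+U)/\eta^2\big\rceil,$$
the second terms total at most $\eta V(b)$ in expectation.

The true expected cost in $b$ is thus at most $\big((1+\eta)(1+5\eta)+\eta\big)V(b)$. By (10), the total is at most $(1+10\eta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Each simulator call or cost evaluation of the extended process takes $O(m)$ work. ∎

## APPENDIX G: PROOF OF COROLLARY 2

Fix a block $b$ and its first state. Let $v_b$ be the total variation distance between the conditional laws, under $P$ and $Q$, of the subsequent states up to the first state after $b$. These states and the policy's own randomness determine the realized cost of the block.

On every trajectory, SPAR pays at most $\Gamma Lg_{\max}$ in $b$, by Sec. IV-B.

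Take a policy for $b$ that is optimal under $P$, with value $V_P(b)$. Modify it to hold nothing for the rest of the block as soon as its fees would exceed $Lg_{\max}/\eta$. On every trajectory, this raises its cost by a factor of at most $1+\eta$, and bounds the cost by $(1+1/\eta)Lg_{\max}$.

Under $Q$, inequality (11) compares SPAR with this modified policy. Changing measure for both policies gives
$$\mathbb E_P[\text{cost of SPAR in }b\mid\text{first state of }b]\le(1+5\eta)(1+\eta)V_P(b)+\Gamma Lg_{\max}v_b.$$

There are at most $T/L+2$ blocks. Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule for relative entropy give
$$\mathbb E_P\sum_bv_b\le\sqrt{(T/L+2)R/2}.$$
Sum over the blocks and apply (10). The result follows from $(1+5\eta)(1+\eta)^2\le1+\varepsilon$ and $L=O(\theta_K/\varepsilon)$. ∎
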